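# Uncapacitated Facility Location: The Worst-Case Strength of the Combinatorial Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the combinatorial inequalities can reduce the worst-case integrality gap of the facility location problem when capacities are not binding. Suppose that there are at most $n$ clients and $m\ge(\ln n)^4$ depots, that the transportation costs are arbitrary nonnegative numbers, and that the fixed costs differ by a factor of at most $\rho$. After all combinatorial inequalities have been added to the linear relaxation, the worst-case gap is, as $n\to\infty$,

$$(1+o(1))\max\Big\{L,\ \frac{\rho\ln n}{\rho+\ln n-L}\Big\},\qquad\text{where } L=\min\{\ln\ln m,\ \tfrac12\ln n\}.$$

For equal fixed costs and $m=n$, the inequalities thus reduce the gap from about $\ln n$ to about $\ln\ln n$. If $\rho/\ln n\to\infty$, they do not change its leading term.

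The separation heuristic of Aardal replaces the covering number by a counting bound. We show that all inequalities obtainable in this way together leave a worst-case gap of $(1-o(1))\ln n$, even for equal fixed costs. For metric transportation costs, the complete family leaves the supremum of the gap at $1.463\ldots$, its value for the linear relaxation.

*Key words:* Cutting planes; Integrality gap; Location problems.

---

We study the strength of the combinatorial inequalities of Cornuéjols and Thizy (1982) and Cho et al. (1983a,b). Aardal (1995) tested them on the capacitated facility location (CFL) problem, together with knapsack cover inequalities and the submodular inequalities of Aardal, Pochet and Wolsey (1995). Her algorithm did least well on large instances with much spare capacity, and her heuristic found few violated combinatorial inequalities. She noted that the heuristic only estimates the covering number, and proposed better separation of the general family as a way forward. We ask what perfect separation would achieve in the limiting case where the capacities are not binding.

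The linear relaxation has gap $O(\log n)$, see Hochbaum (1982). Random set systems give a gap of $(1-o(1))\ln n$, see e.g. Chen, Harris and Srinivasan (2015). For metric costs the supremum of the gap is $1.463\ldots$. The lower bound is due to Guha and Khuller (1999), and the upper bound is proved by Hajiaghayi, Mahdian and Mirrokni (2026), building on recent work on the $k$-median problem. Galli and Letchford (2021) separate an exponentially large family of facets in polynomial time. We know of no earlier bound on the gap left by all combinatorial inequalities, apart from the upper bounds inherited from the linear relaxation.

Worst-case comparisons of families of inequalities go back to Goemans (1995). For CFL, Kolliopoulos and Moysoglou (2013) showed that the submodular inequalities leave an unbounded gap. Their examples depend on the capacities. We share their method of verifying each inequality with its own probability distribution. The closest analogue of our question concerns the rank inequalities for stable sets, whose strength is measured by comparing the fractional chromatic number with the Hall ratio. Dvořák, Ossona de Mendez and Wu (2020) and Steiner (2024) obtained lower bounds for that problem. Steiner's examples, like ours, consist of random layers at different scales.

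Section 1 contains the formulation, and Section 2 the inequalities and the main theorem. In Section 3 we prove the upper bound. The proof combines filtering (Lin and Vitter (1992)), randomized rounding (Raghavan and Thompson (1987)), and the counting argument known as Occam's razor (Blumer et al. (1987)) with a single, randomly chosen, combinatorial inequality.

In Section 4 we construct instances that match the upper bound asymptotically and use at most two values of the fixed cost. In Section 5 we apply the same tools to estimated covering numbers and to metric costs.

## 1 Problem Formulation

Let $M$ be the set of depots and $N$ the set of clients. Depot $j$ has fixed cost $f_j>0$, and serving all of the demand $d_k$ of client $k$ from depot $j$ costs $c_{jk}\ge0$. The variable $y_j$ indicates whether depot $j$ is open, and $x_{jk}$ is the fraction of $d_k$ that it supplies. Every depot has capacity $d(N)$, so the capacity constraints can be dropped. We minimize $\sum_j f_jy_j+\sum_{j,k}c_{jk}x_{jk}$ subject to

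$$\sum_{j\in M}x_{jk}=1,\qquad k\in N, \tag{1}$$

$$0\le x_{jk}\le y_j\le1,\qquad j\in M,\ k\in N, \tag{2}$$

and $y$ integral. The optimal value is $z_{IP}$. For $C\subseteq M$ we write $f(C)=\sum_{j\in C}f_j$, $y(C)=\sum_{j\in C}y_j$ and $x_k(C)=\sum_{j\in C}x_{jk}$. Let $(t)^+=\max(0,t)$.

**Remark:** With these capacities, the other families used by Aardal (1995) follow from (1)–(2). The surrogate knapsack constraint is $y(M)\ge1$, and the single-node flow relaxation is integral. A submodular inequality is a nonnegative combination of constraints $x_k(C)\le 1$ and $x_{jk}\le y_j$, the latter for the clients that belong to the client set of only one depot. All our bounds therefore remain true when these families are added.

## 2 The Combinatorial Inequalities and the Main Result

For an arc set $A\subseteq M\times N$, let $N_k=\{j:(j,k)\in A\}$ and $K_j=\{k:(j,k)\in A\}$. Let $J(A)$ and $K(A)$ be the depots and clients incident to $A$, and let $x(A)=\sum_{(j,k)\in A}x_{jk}$. A set $C\subseteq M$ *reaches* client $k$ if $C\cap N_k\ne\emptyset$. The *covering number* $\beta(A)$ is the least size of a set that reaches all of $K(A)$. The *combinatorial inequality* of $A$ is

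$$x(A)-y(J(A))\le r(A),\qquad\text{where } r(A)=|K(A)|-\beta(A). \tag{3}$$

It is valid for all integer solutions (Cho et al. (1983a)). Let $X^{C}$ be the set of points that satisfy (1), (2), and (3) for every $A$, and let $z_C$ be the least cost of a point in $X^C$.

**Remark:** The literature usually excludes degenerate arc sets, which does not change $X^C$. If $A$ is disconnected, then (3) is a sum over its components. If $\beta(A)=1$, then (3) follows from (1)–(2). If $\beta(A)\ge2$ and $N_k=J(A)$ for some $k$, then (3) follows from (1)–(2) and the inequality with client $k$ deleted.

Any set $C$ can be completed to a cover by adding one depot for each client of $K(A)$ that it does not reach. Hence

$$r(A)=\max_{C\subseteq M}\big(|\{k: C\text{ reaches }k\}|-|C|\big). \tag{4}$$

In particular, $r$ is nonnegative and nondecreasing in $A$. Moreover, if $A'\subseteq A$ contains only arcs at clients that $C$ does not reach, then

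$$r(A)\ge|\{k: C\text{ reaches }k\}|-|C|+r(A'). \tag{5}$$

**Observation 1** *A point satisfying (1)–(2) belongs to $X^C$ if it satisfies (3) for all $A$ such that $y_j<1$ for every $j\in J(A)$.*

Indeed, suppose that $j\in J(A)$ and $y_j=1$. Let $A'$ consist of the arcs of $A$ at clients outside $K_j$. Then $x(A)-y(J(A))\le|K_j|-1+x(A')-y(J(A'))$. Now use induction, and (5) with $C=\{j\}$.

To *sample with intensities* $\lambda_j$ means to select each depot $j$ independently with probability $1-e^{-\lambda_j}$. This probability is at most $\lambda_j$.

**Observation 2** *If $\lambda_j\ge\alpha x_{jk}$ for all $j\in N_k$, and $u=x_k(N_k)\le1$, then the sample reaches $k$ with probability at least $1-e^{-\alpha u}\ge(1-e^{-\alpha})u$.*

**Definition 1** $G(m,n,\rho)$ is the supremum of $z_{IP}/z_C$ over all instances with at most $m$ depots, at most $n$ clients, and $\max_jf_j\le\rho\min_jf_j$. Furthermore,

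$$L=\min\{\ln\ln m,\ \tfrac12\ln n\},\qquad \Phi=\max\Big\{L,\ \frac{\rho\ln n}{\rho+\ln n-L}\Big\}.$$

Note that $\Phi\le\ln n$, and that $\Phi=L$ exactly when $\rho\le L$.

**Theorem 1** *For every $\zeta>0$ there is an $n_0$ such that, for all $n\ge n_0$, $m\ge(\ln n)^4$ and $\rho\ge1$,*

$$(1-\zeta)\Phi\le G(m,n,\rho)\le(1+\zeta)\Phi .$$

Table 1 lists some cases. In each of them, the worst-case gap of (1)–(2) alone is $(1+o(1))\ln n$.

| depots | fixed cost ratio | $G(m,n,\rho)$, up to a factor $1+o(1)$ |
|---|---|---|
| $m=n$ | $\rho\le\ln\ln n$ | $\ln\ln n$ |
| $m=n$ | $\ln\ln n\le\rho=o(\ln n)$ | $\rho$ |
| $m=n$ | $\rho=a\ln n$, $a>0$ fixed | $\frac{a}{a+1}\ln n$ |
| $m\ge e^{\sqrt n}$ | $\rho\le\frac12\ln n$ | $\frac12\ln n$ |
| $m\ge(\ln n)^4$ | $\rho/\ln n\to\infty$ | $\ln n$ |

Table 1: The gap that remains after adding all combinatorial inequalities.

## 3 An Upper Bound on the Gap

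**Proposition 2** *For $m,n\ge3$, $\rho\ge1$ and $0<\gamma\le\frac14$,*

$$G(m,n,\rho)\le\frac{\Phi}{1-2\gamma}+O\Big(\frac{\ln(2\rho)}{\gamma}\Big),$$

*where the implied constant is absolute.*

Scale the costs so that $1/\rho\le f_j\le1$. Divide the depots into the classes $M_i=\{j:2^{-i}<f_j\le2^{1-i}\}$, $i=1,\dots,\ell$, where $\ell=1+\lfloor\log_2\rho\rfloor$. Fix $(x,y)\in X^C$, and let

$$F=\sum_jf_jy_j,\qquad T_k=\sum_jc_{jk}x_{jk},\qquad T=\sum_kT_k.$$

Let $B_k(t)=\{j:c_{jk}\le t\}$. This set is nonempty for $t\ge T_k$, and

$$\int_0^\infty\big(1-x_k(B_k(t))\big)\,dt=T_k. \tag{6}$$

Put $R_k=T_k/\gamma$ and $B_k=B_k(R_k)$. By Markov's inequality, $x_k(B_k)\ge1-\gamma$.

Inequality (3) limits the size of a cover, whereas we need to limit its cost. We therefore first choose some clients that force a part of any cover into prescribed cost classes.

Start with $K^0=\emptyset$ and $y^0=0$. As long as there are a client $k\notin K^0$ and a class $i$ with

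$$\sum_{j\in B_k\cap M_i}(x_{jk}-y^0_j)^+\ge\gamma/\ell,$$

add $k$ to $K^0$, set $i(k)=i$, and replace $y^0_j$ by $\max(y^0_j,x_{jk})$ for all $j\in B_k\cap M_i$.

At termination we have $y^0\le y$. Let $F^0=\sum_jf_jy^0_j$. The step that adds $k$ increases this sum by at least $2^{-i(k)}\gamma/\ell$. Together with the stopping rule, this gives

$$\sum_{k\in K^0}2^{1-i(k)}\le\frac{2\ell F}{\gamma},\qquad y^0(B_k)\ge1-2\gamma\quad\text{for }k\notin K^0. \tag{7}$$

**Lemma 3** *Let $K'\subseteq N\setminus K^0$, and choose a nonempty set $N_k\subseteq M$ for each $k\in K'$. There is a set $C$ that meets all these sets and satisfies*

$$f(C)\le W+\sum_{k\in K'}(1-x_k(N_k)),\qquad\text{where } W=\rho(F-F^0)+2\ell F/\gamma .$$

**Proof.** For $k\in K^0$, let $N_k$ consist of the depots $j$ for which $y^0_j$ was last increased by client $k$. These sets are disjoint, $N_k\subseteq M_{i(k)}$, and $\sum_{k\in K^0}x_k(N_k)=y^0(M)$. Let $b$ be the number of them that are nonempty.

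Let $A=\{(j,k):k\in K^0\cup K',\ j\in N_k\}$ and $Z=\sum_{k\in K'}(1-x_k(N_k))$. Inequality (3) gives

$$\beta(A)\le b+y(M)-y^0(M)+Z.$$

Take a minimum cover $C$. It contains $b$ distinct depots, one from each nonempty $N_k$ with $k\in K^0$. By (7) these cost at most $2\ell F/\gamma$. There are at most $y(M)-y^0(M)+Z\le\rho(F-F^0)+Z$ other depots in $C$, and each costs at most one. ■

**Proof of Proposition 2.** For each $k\in K^0$, open one depot of $B_k\cap M_{i(k)}$. Next, open a sample with intensities $\alpha y_j^0/(1-2\gamma)$, where $\alpha>0$ is chosen below. Let $K'$ be the set of clients $k$ with no open depot in $B_k$. Then $K'\cap K^0=\emptyset$, and by (7) each client belongs to $K'$ with probability at most $e^{-\alpha}$.

Charge every client the amount $R_k$. The expected total so far is at most

$$\frac{\alpha F^0}{1-2\gamma}+\frac{2\ell F+T}{\gamma}, \tag{8}$$

and it pays for all clients outside $K'$. We give three ways of serving $K'$. In each, $V$ denotes the expected additional cost.

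*Method 1:* $\alpha=\ln n$.

For each $k\in K'$, open a depot that minimizes $f_j+c_{jk}$. This minimum is at most $\sum_jx_{jk}(f_j+c_{jk})\le F+T_k$. Hence $V\le F+T$.

*Method 2:* $\alpha=\frac12\ln(\rho n)$.

Apply Lemma 3 with $N_k=B_k(e^\alpha T_k)$, so that $1-x_k(N_k)\le e^{-\alpha}$. The expected transportation cost of $K'$ is at most $T$. The expected fixed cost is at most $W+ne^{-2\alpha}=W+1/\rho$. Since $y(M)\ge1$, we have $F\ge1/\rho$. Hence $V\le W+F+T$.

*Method 3:* $\alpha=\ln\mu$, where $\mu=\rho\ln(2m)/\gamma$.

Condition on $K'$, which we may assume to be nonempty. Draw independent exponential variables $\xi_k$ of rate $\mu$. Let $C^*$ be the set given by Lemma 3 for $N_k=B_k(R_k+\xi_k)$. The density of $\xi_k$ is at most $\mu$, so (6) gives

$$\mathbb E f(C^*)\le W+\mu\sum_{k\in K'}T_k .$$

For nonempty $C\subseteq M$, let $\Delta(C)=\sum_{k\in K'}(\min_{j\in C}c_{jk}-R_k)^+$. A fixed set $C$ meets all the sets $N_k$, $k\in K'$, with probability exactly $e^{-\mu\Delta(C)}$. Since $C^*$ always meets them,

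$$\mathbb E\big[e^{\mu\Delta(C^*)}(2m)^{-|C^*|}\big]\le\sum_{C\ne\emptyset}(2m)^{-|C|}\le e^{1/2}-1<1 .$$

By Jensen's inequality,

$$\mu\,\mathbb E\Delta(C^*)\le\ln(2m)\,\mathbb E|C^*|\le\rho\ln(2m)\,\mathbb Ef(C^*),$$

that is, $\mathbb E\Delta(C^*)\le\gamma\,\mathbb Ef(C^*)$. Opening $C^*$ has additional cost at most $f(C^*)+\Delta(C^*)$. Averaging over $K'$ gives $V\le(1+\gamma)(W+T)$.

One of Methods 2 and 3 has $\alpha\le L+\ln(2\rho/\gamma)$. We take the better of that method and Method 1. With $\theta=F^0/F\in[0,1]$, and since $1+\gamma\le1/(1-2\gamma)$, we obtain from (8) that

$$z_{IP}\le\frac{\min\{\theta\ln n,\ \theta L+(1-\theta)\rho\}}{1-2\gamma}\,F+O(\ell/\gamma)(F+T).$$

If $\rho\le L$, the minimum is at most $L$. If $\rho>L$, its first term increases with $\theta$, its second term decreases, and they are equal at $\theta=\rho/(\rho+\ln n-L)$. In both cases the minimum is at most $\Phi$. ■

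**Proof of the upper bound in Theorem 1.** Since $m\ge(\ln n)^4$, we have $\Phi\ge L\to\infty$ as $n\to\infty$, uniformly in $m$ and $\rho$.

If $\rho\le(\ln n)^2$, then $\Phi\ge\frac12\min(\rho,\ln n)\ge\frac12\sqrt\rho$. Thus $\ln(2\rho)=o(\Phi)$, and we apply Proposition 2 with a small fixed $\gamma$.

If $\rho>(\ln n)^2$, then $\Phi=(1-o(1))\ln n$. Method 1 can be run with $K^0=\emptyset$ and $y^0=y$, which removes the term $2\ell F/\gamma$ from (8). It then bounds the gap by $\ln n/(1-2\gamma)+O(1/\gamma)$, without using (3). ■

## 4 Instances That Attain the Bound

From now on, $q\ge64$ is a fixed integer and $\gamma=1/q$. Constants in $O_q(\cdot)$ depend only on $q$. A vector defined on some of the depots or arcs is extended by zeros.

### 4.1 Random Layers of Depots

A *layer* is a set $E$ of depots, with a set $S_j$ of clients for each $j\in E$. In a *random layer of density* $p\le\frac12$, each client belongs to each $S_j$ independently with probability $p$. For client sets $I\subseteq H$, let $\pi_H(I)=p^{|I|}(1-p)^{|H\setminus I|}$.

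**Definition 2** A layer is *$(s,\eta)$-regular with density $p$* if, whenever $I\subseteq H$ and $|H|\le s$, the number of depots $j\in E$ with $S_j\cap H=I$ lies between $(1-\eta)\pi_H(I)|E|$ and $(1+\eta)\pi_H(I)|E|$.

There are at most $(2n)^s$ such pairs $(H,I)$ with $H\neq\emptyset$, and each has $\pi_H(I)\ge p^s$. By the Chernoff bound, for $0<\eta<1$ a given pair fails with probability at most $2\exp(-\eta^2p^s|E|/3)$. A random layer is therefore $(s,\eta)$-regular with probability at least $0.9$ if

$$|E|\ge3\eta^{-2}p^{-s}\big(s\ln(2n)+3\big). \tag{9}$$

Let $\deg(k)=|\{j\in E:k\in S_j\}|$. The *flow* $x^E$ of a regular layer is given by $x^E_{jk}=1/\deg(k)$ if $k\in S_j$, and $x^E_{jk}=0$ otherwise. It satisfies $x^E_{jk}\le1/((1-\eta)p|E|)$.

**Lemma 4** *Let $E$ be $(2,\eta)$-regular with density $p$, where $\eta\le0.1$. Let $J\subseteq E$, $\varphi=|J|/|E|$, $u\in[0,1]^N$ and $U=\sum_ku_k$. Then*

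$$\Big(\sum_ku_k\,x_k^E(J)\Big)^2\le(1+4\eta)\,\varphi\,(U^2+U/p).$$

**Proof.** Let $a_j=\sum_ku_kx^E_{jk}$. By the Cauchy–Schwarz inequality, the left-hand side is at most $|J|\sum_{j\in E}a_j^2$. Expanding the squares and using regularity for single clients and for pairs, we get

$$\sum_{j\in E}a_j^2\le\frac{U}{(1-\eta)p|E|}+\frac{(1+\eta)U^2}{(1-\eta)^2|E|}.$$

Finally, $(1+\eta)/(1-\eta)^2\le1+4\eta$. ■

**Definition 3** Let $0<\kappa\le1/q$. A *$\kappa$-layer* is an $(s,\kappa/2)$-regular layer with density $1/q$, where $s=\lceil4q^2\kappa^{-1}\ln(2/\kappa)\rceil$, whose size is the least integer satisfying (9). For such a layer, let $y^E_j=(q+2)/|E|$ for $j\in E$.

For a $\kappa$-layer we have $x^E_{jk}\le y^E_j<1$ and

$$\ln|E|\le\ln\ln n+O_q\big(\kappa^{-1}\ln(2/\kappa)\big). \tag{10}$$

The next lemma says that $(x^E,y^E)$ satisfies all combinatorial inequalities once a fraction $\kappa$ of its flow is removed.

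**Lemma 5** *If $E$ is a $\kappa$-layer, then for every arc set $A$,*

$$(1-\kappa)\,x^E(A)-y^E(J(A))\le r(A).$$

**Proof.** Since $r$ is nondecreasing, we may assume that all arcs of $A$ carry positive flow. Let $J=J(A)$, $u_k=x^E_k(N_k)$ and $U=\sum_ku_k=x^E(A)$. Put $\alpha=\ln(2/\kappa)$.

*Case 1:* $U\ge4q\alpha/\kappa$.

Sample $E$ with intensities $2q\alpha/|E|$. By (4) and Observation 2,

$$r(A)\ge(1-\kappa/2)U-2q\alpha\ge(1-\kappa)U.$$

*Case 2:* $U<4q\alpha/\kappa$.

By (4), it suffices to construct a random set $C$ with $\mathbb E|C|\le y^E(J)$ that reaches each client $k$ with probability at least $(1-\kappa)u_k$.

The set $H=\{k:u_k>1/q\}$ has at most $qU\le s$ elements. Give the clients of $H$ independent uniform labels from $\{1,\dots,q\}$, and let $I_a$ be the set of clients with label $a$. Each $I_a$ has distribution $\pi_H$.

Let $\tau=1/((1+\kappa/2)|E|)$. Given the labels, make one independent draw $j_a$ for each $a$. In this draw, every depot with $S_j\cap H=I_a$ has probability $\tau/\pi_H(I_a)$, and with the remaining probability no depot is drawn. By regularity, the depot probabilities sum to at most one. Unconditionally, $\Pr(j_a=j)=\tau$ for every $j\in E$.

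Draw two further depots independently and uniformly from $E$. Let $C$ consist of all drawn depots that belong to $J$. Then $\mathbb E|C|\le(q+2)|J|/|E|=y^E(J)$.

Fix a client $k$. Let $X=|\{a:j_a\in N_k\}|$ and $\nu=\mathbb EX=q\tau|N_k|$. Since $|N_k|=u_k\deg(k)$, regularity gives $(1-\kappa)u_k\le\nu\le u_k$. We show that $C$ reaches $k$ with probability at least $\nu$.

If $k\in H$, then $j_a\in N_k$ implies $k\in I_a$. Thus $X\le1$, and $\Pr(X\ge1)=\nu$.

If $k\notin H$, then $\nu\le1/q$. Let $h(I)=\Pr(j_a\in N_k\mid I_a=I)$, which does not depend on $a$. We have $\mathbb Eh^2\le\mathbb Eh=\nu/q$. Expand $h=\sum_{Q\subseteq H}\hat h_Q\chi_Q$ in the standard orthonormal basis for $\pi_H$,

$$\chi_Q(I)=\prod_{l\in Q}\frac{q\,\mathbf 1[l\in I]-1}{\sqrt{q-1}} .$$

The labels are independent, and no client has two labels. Hence, for $a\ne b$, the expectation $\mathbb E[\chi_Q(I_a)\chi_{Q'}(I_b)]$ equals $(-1/(q-1))^{|Q|}$ if $Q=Q'$, and zero otherwise. Dropping the terms with odd $|Q|$, we obtain

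$$\mathbb E[h(I_a)h(I_b)]\le(\mathbb Eh)^2+\frac{\mathbb Eh^2}{(q-1)^2}\le\frac{\nu^2}{q^2}+\frac{\nu}{q(q-1)^2}.$$

Summing over ordered pairs gives $\mathbb E[X(X-1)]\le\nu^2+\nu/(q-1)\le2\nu/(q-1)$. Therefore

$$\Pr(X\ge1)\ge\mathbb EX-\tfrac12\mathbb E[X(X-1)]\ge\nu-\frac{\nu}{q-1}.$$

We also have $\Pr(X=0)\ge1-1/q$, and each of the two further depots lies in $N_k$ with probability at least $\nu/q$. These two depots raise the probability of reaching $k$ by at least

$$\Big(1-\frac1q\Big)\frac{\nu}{q}\Big(2-\frac{\nu}{q}\Big)\ge\frac{\nu}{q-1},$$

which makes up the shortfall. ■

### 4.2 Adding a Layer of Cheap Depots

Inequality (3) gives the same coefficient to cheap and expensive depots. We use this to repair a point that almost belongs to $X^C$, by sending a small part of the flow through a new, sparse layer whose $y$-values are larger than (2) requires. An inequality that contains most of the new layer gains slack from these $y$-values. An inequality that omits a substantial part of it gains slack from the omitted flow.

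**Lemma 6** *Let $\kappa=q^{-4}$ and $\delta=8q^{-3}$. Suppose that $(x,y)$ satisfies (1)–(2) on a depot set $M_0$, and that for some $\Lambda\ge0$ and all $A\subseteq M_0\times N$,*

$$(1-\kappa)\,x(A)-y(J(A))\le r(A), \tag{11}$$

$$x(A)-\Lambda\le r(A). \tag{12}$$

*Let $E$ be a $(2,1/(8q))$-regular layer of new depots with density $p$, and suppose that*

$$Y=\frac{q\Lambda}{q-1}+\frac1{qp}\le|E| .$$

*Define $x'=(1-\delta)x+\delta x^E$, and let $y'_j=y_j$ on $M_0$ and $y'_j=Y/|E|$ on $E$. Then $(x',y')\in X^C$.*

**Proof.** Since $q\ge64$, we have $8q\delta/p\le1/(qp)\le Y$. Also $x^E_{jk}\le2/(p|E|)$. Thus $(x',y')$ satisfies (1)–(2).

Consider an arc set $A$, and let

$$J=J(A),\quad \varphi=\frac{|J\cap E|}{|E|},\quad u_k=x_k(N_k\cap M_0),\quad w_k=x^E_k(N_k\cap E),\quad U=\sum_ku_k.$$

Then $y'(J)=y(J\cap M_0)+\varphi Y$.

Sample $J\cap E$ with intensities $4\delta/(p|E|)$. The sample has expected size at most $4\delta\varphi/p$. It reaches client $k$ with a probability $h_k\ge1-e^{-2\delta w_k}\ge\delta w_k$. Let $A'$ consist of the arcs of $A$ between $M_0$ and the clients that are not reached. The number of reached clients plus $x(A')$ has expectation

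$$\sum_k\big(h_k+(1-h_k)u_k\big)\ge\sum_k\big(u_k+\delta w_k(1-u_k)\big)=x'(A)+\delta\sum_ku_k(1-w_k).$$

Hence (5) gives

$$r(A)\ge x'(A)+\delta\sum_ku_k(1-w_k)-\frac{4\delta\varphi}{p}-\mathbb E\big[x(A')-r(A')\big]. \tag{13}$$

*Case 1:* $\varphi\ge1-1/q$.

By (12) and (13), $r(A)\ge x'(A)-4\delta\varphi/p-\Lambda\ge x'(A)-\varphi Y\ge x'(A)-y'(J)$.

*Case 2:* $\varphi<1-1/q$.

We have $w_k\le x^E_k(J\cap E)$ and $(1+\frac1{2q})\varphi\le(1-\frac1{4q})^2$. Lemma 4 and the arithmetic-geometric mean inequality give

$$\sum_ku_kw_k\le\Big(1-\frac1{4q}\Big)U+\sqrt{\frac{2\varphi U}{p}}\le\Big(1-\frac1{8q}\Big)U+\frac{4q\varphi}{p}.$$

Since $\delta=8q\kappa$, it follows that $\delta\sum_ku_k(1-w_k)\ge\kappa U-4q\delta\varphi/p$. By (11), $x(A')-r(A')\le\kappa U+y(J\cap M_0)$. Substituting both bounds in (13), we get

$$r(A)\ge x'(A)-y(J\cap M_0)-8q\delta\varphi/p\ge x'(A)-y'(J).\qquad ■$$

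### 4.3 The Two Instances

We construct one instance for each of the two terms in $\Phi$. Assume that $m\ge(\ln n)^4$ and, for now, that $\rho\le q\ln n$. All estimates hold for $n$ large in terms of $q$, uniformly in $m$ and $\rho$. We use the facts that $L\to\infty$ and $e^L\le\min(\ln m,\sqrt n)$. Let

$$\varepsilon=e^{-(1-\gamma)L},\qquad P=\lceil q(\ln n-L)\rceil .$$

Split $n$ clients into a set $N^1$ of size $\lfloor n/2\rfloor$ and its complement $N^2$. Divide $N^2$ into $P$ groups, each of size at least $n/(3P)$. The depots are listed in Table 2.

| depots | client sets $S_j$ | number of depots | fixed cost |
|---|---|---|---|
| depot $0$ | empty | $1$ | $1/q$ |
| group depots | one group each | $P$ | $1/q$ |
| $E_1$ | random on $N^1$, density $1/q$ | as for an $\varepsilon$-layer | $1/q$ |
| $E_2$ | random on $N$, density $1/q$ | as for a $q^{-4}$-layer | $1/q$ |
| $E_3$ | random on $N$, density $1/(q\rho)$ | $\lceil(\ln n)^{7/2}\rceil$ | $1/(q\rho)$ |

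Table 2: The depots. The fixed cost of a random depot equals its density.

Let $c_{jk}=0$ if $k\in S_j$. Otherwise let $c_{jk}=\gamma/(\varepsilon|N^1|)$ for $k\in N^1$, and $c_{jk}=\ln n$ for $k\in N^2$. *Instance I* consists of the clients $N^1$ and the depots $E_1\cup\{0\}$. *Instance II* consists of all clients and all depots.

By (10),

$$\ln|E_1|\le\ln\ln n+O_q(Le^{(1-\gamma)L})\le\ln\ln n+\tfrac12e^L,$$

so $|E_1|\le m^{3/4}$. Since $|E_2|+P=O_q(\ln n)$, there are at most $m$ depots in all.

**Lemma 7** *The layers can be chosen so that the following conditions hold.*

**(a)** *$E_1$ is an $\varepsilon$-layer on $N^1$, $E_2$ is a $q^{-4}$-layer, and $E_3$ is $(2,1/(8q))$-regular.*

**(b)** *If $C\subseteq E_1\cup E_2\cup E_3$ and $f(C)\le(1-3\gamma)L$, then at least $\frac12|N^1|e^{-(1-2\gamma)L}$ clients of $N^1$ lie outside $\bigcup_{j\in C}S_j$.*

**(c)** *If $C\subseteq E_2\cup E_3$ and $f(C)\le(1-3\gamma)\ln n$, then every group has a client outside $\bigcup_{j\in C}S_j$.*

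**Proof.** For $E_3$, the right-hand side of (9) is $O_q((\ln n)^3)$. Hence (a) holds with probability at least $0.7$. We show that (b) and (c) fail with probability $o(1)$.

For a fixed set $C$ of random depots, the clients lie outside $\bigcup_{j\in C}S_j$ independently, each with probability at least

$$\prod_{j\in C}(1-f_j)\ge e^{-f(C)/(1-\gamma)} .$$

Note that $(1-3\gamma)/(1-\gamma)\le1-2\gamma$.

In (b), the expected number of such clients is at least $a=|N^1|e^{-(1-2\gamma)L}\ge\frac13\sqrt n\,e^{2\gamma L}$. By the Chernoff bound, a fixed $C$ fails with probability at most $e^{-a/8}$. The number of sets $C$ is at most $(|E_1|+1)^{qL}\,2^{|E_2|+|E_3|}$. Its logarithm is at most $qL\sqrt n+(\ln n)^4=o(a)$.

In (c), a fixed $C$ fails on a fixed group with probability at most $\exp(-n^{2\gamma}/(3P))$. There are at most $P\,2^{(\ln n)^4}$ choices of the set and the group. ■

**Proof of the lower bound in Theorem 1.** Fix layers as in Lemma 7.

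*Integer solutions.* In either instance, let $C$ be the set of open random depots. If $f(C)\le(1-3\gamma)L$, then by (b) the clients of $N^1$ pay at least $\frac12\gamma e^{\gamma L}\ge L$. So $f(C)$ plus the transportation cost of $N^1$ is always at least $(1-3\gamma)L$.

In Instance II, if all group depots are open, they add at least $\ln n-L$ to this amount. If one of them is closed, then by (c) either $f(C)>(1-3\gamma)\ln n$ or a client of that group pays $\ln n$. Hence

$$z_{IP}\ge(1-3\gamma)L\ \text{ in Instance I},\qquad z_{IP}\ge(1-3\gamma)\ln n\ \text{ in Instance II}. \tag{14}$$

*A fractional solution of Instance I.* Use the flow $(1-\varepsilon)x^{E_1}$ and the values $y^{E_1}$. Let $y_0=1$ and $x_{0k}=\varepsilon$ for $k\in N^1$. By Observation 1 and Lemma 5, this point belongs to $X^C$. Its cost is $(q+3)/q+\gamma$, so

$$z_C\le1+4\gamma\quad\text{in Instance I}. \tag{15}$$

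*A fractional solution of Instance II.* Extend the previous point by opening every group depot fully and assigning its group to it. Call the result $(x^1,y^1)$. Observation 1 and Lemma 5 again show that it belongs to $X^C$. Its cost is at most $2\ln n$, and $y^1(M)=q+3+P$.

Let $\sigma=\gamma/(2\ln n)$. On $M_0=M\setminus E_3$, define

$$(x,y)=(1-\sigma)(x^{E_2},y^{E_2})+\sigma(x^1,y^1).$$

This point satisfies (1)–(2) and costs at most $1+3\gamma$. It satisfies (11), because both points in the convex combination do.

To obtain (12), fix $A$, and let $u_k=x_k^{E_2}(N_k)$ and $w_k=x^1_k(N_k)$. Sample $E_2$ with intensities $2q\ln(1/\sigma)/|E_2|$. By Observation 2, client $k$ is reached with a probability $h_k\ge(1-\sigma)u_k$. Since $h+(1-h)w_k$ is nondecreasing in $h$, and $1-(1-\sigma)u_k\ge\sigma$, we have

$$h_k+(1-h_k)w_k\ge(1-\sigma)u_k+\sigma w_k=x_k(N_k).$$

The set $A'$ of arcs of $A$ at unreached clients satisfies $r(A')\ge x^1(A')-y^1(M)$. Taking expectations in (5) gives (12) with

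$$\Lambda=2q\ln(1/\sigma)+q+3+P=(1+o(1))\,q(\ln n-L).$$

The last step uses $\ln n-L\ge\frac12\ln n$.

Now apply Lemma 6 with $E=E_3$ and $p=1/(q\rho)$. Here $Y=O_q(\ln n)\le|E_3|$. The new flow costs nothing, and the new fixed costs amount to $pY=\gamma+\Lambda/((q-1)\rho)$. Thus

$$z_C\le(1+4\gamma)\Big(1+\frac{\ln n-L}{\rho}\Big)\quad\text{in Instance II}. \tag{16}$$

Together, (14)–(16) give $G(m,n,\rho)\ge\frac{1-3\gamma}{1+4\gamma}\Phi$ for $\rho\le q\ln n$. For larger $\rho$ we use the instances for the ratio $q\ln n$. At that ratio $\Phi\ge\ln n/(1+\gamma)$, so we lose at most a further factor $1+\gamma$. Choosing $q$ large in terms of $\zeta$ completes the proof. ■

## 5 Estimated Covering Numbers and Metric Costs

### 5.1 Estimated Covering Numbers

Let $\beta^*(A)=\min\{\lambda(M):\lambda\ge0,\ \lambda(N_k)\ge1\text{ for }k\in K(A)\}$ be the fractional covering number. The *rounded inequality* of $A$ is

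$$x(A)-y(J(A))\le|K(A)|-\lceil\beta^*(A)\rceil . \tag{17}$$

Coniglio and Gualandi (2014) use a similar weakening of the rank inequalities for stable sets.

The heuristic in Section 4.3 of Aardal (1995) chooses a client set $K$, gives each depot at most $t$ clients of $K$, and uses the right-hand side $|K|-\lceil|K|/t\rceil$. This expression is nondecreasing in $|K|$, and $\beta^*(A)\ge|K(A)|/t$. Every such inequality is therefore implied by (17), however the depots, clients and arcs are chosen.

**Example 1** Take five depots, and one client for each pair of depots. Let $A$ join each client to its two depots. Then $\beta^*(A)=5/2$ and $\beta(A)=4$. If all flow uses arcs of $A$, then (17) reads $y(M)\ge3$, whereas (3) reads $y(M)\ge4$. ■

**Theorem 8** *For every $\zeta>0$ and all sufficiently large $n$, there is an instance with $n$ clients, $O_\zeta(\ln n)$ depots and equal fixed costs on which the relaxation given by (1), (2) and all inequalities (17) has gap at least $(1-\zeta)\ln n$.*

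**Proof.** Take the layer $E=E_2$ of Lemma 7 as the whole depot set. Let $f_j=1/q$, and let $c_{jk}$ be $0$ for $k\in S_j$ and $\ln n$ otherwise. By Lemma 7(c), $z_{IP}\ge(1-3\gamma)\ln n$.

The point $x=x^E$, $y=(1+20/q)y^E$ satisfies (1)–(2) and costs $(1+20/q)(1+2/q)$. As $q$ is arbitrary, it remains to verify (17). Given $A$, let $J=J(A)$, $\varphi=|J|/|E|$, $u_k=x_k(N_k)$ and $U=x(A)$. In Cases 2–4 we verify the stronger inequality (3).

*Case 1:* $\varphi\ge1/20$.

Start with $y^E$ on $J$, and for each $k\in K(A)$ add $1-u_k$ at one depot of $N_k$. This is a fractional cover, so $\beta^*(A)\le y^E(J)+|K(A)|-U$. Since $y(J)\ge y^E(J)+1$, inequality (17) holds.

*Case 2:* $y^E(J)\le1$.

By (4), $|K_j|-1\le r(A)$ for every $j$. Hence $U-y^E(J)\le\sum_{j\in J}y_j^E(|K_j|-1)\le r(A)$.

*Case 3:* $y^E(J)>1$ and $U\le q^3$.

Here $q^{-4}U\le y(J)-y^E(J)$, so (3) follows from Lemma 5.

*Case 4:* $\varphi<1/20$ and $U>q^3$.

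Let $b$ be the number of clients with $u_k>\frac12$. Lemma 4, applied to their incidence vector, gives $b^2/4\le(b^2+qb)/10$. Hence $b\le q$. Sample $J$ with intensities $2y^E_j$. A client with $u_k\le\frac12$ is reached with probability at least $1-e^{-2u_k}\ge\frac54u_k$. By (4), $r(A)\ge\frac54(U-q)-2(q+2)\ge U$. ■

By Theorem 1, the exact inequalities (3) reduce the gap of these same instances to at most $(1+o(1))\ln\ln\ln n$.

### 5.2 Metric Costs

An instance is *metric* if the costs $c_{jk}$ are distances in a metric on $M\cup N$. Let $\alpha_*=1.463\ldots$ be the solution of $\alpha_*=1+2e^{-\alpha_*}$. Theorem 1.1 of Hajiaghayi et al. (2026) shows that, for rational metric instances, $z_{IP}$ is at most $\alpha_*$ times the optimal value of (1)–(2). For the lower bound we put the cost structure of Guha and Khuller (1999) on one of our layers.

**Theorem 9** *The supremum of $z_{IP}/z_C$ over metric instances is $\alpha_*$. The same is true for metric instances with equal fixed costs.*

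**Proof.** The upper bound follows from the cited theorem and continuity.

For the lower bound, take a random layer $E$ of density $1/q$ on $n$ clients, with the size of a $(1/q)$-layer. Add a depot $0$ with $S_0=\emptyset$. Let $c_{jk}=1$ if $k\in S_j$, and $c_{jk}=3$ otherwise. With distance $2$ between any two depots and between any two clients, this is a metric. Let every fixed cost be $(\alpha_*-1)n/q$.

Since $|E|=O_q(\ln n)$, Hoeffding's inequality and a union bound give the following with probability $1-o(1)$: the sets $S_j$ of any $b\le4q$ depots miss at least $((1-1/q)^b-1/q)n$ clients. Fix a $(1/q)$-layer with this property.

Use the flow $(1-1/q)x^E$ and the values $y^E$, and let $y_0=1$ and $x_{0k}=1/q$. By Observation 1 and Lemma 5 this point belongs to $X^C$. Hence $z_C\le(1+3/q)\alpha_*n$.

Consider an integer solution that opens $b$ depots of $E$. If $b>4q$, it costs at least $(4\alpha_*-3)n>\alpha_*^2n$. Otherwise put $t=b/(q-1)$. Since $(1-1/q)^b\ge e^{-t}$, the cost divided by $n$ is at least

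$$\Big(1-\frac1q\Big)\big((\alpha_*-1)t+1+2e^{-t}\big)-\frac2q .$$

The function $(\alpha_*-1)t+1+2e^{-t}$ is convex and takes its minimum value $\alpha_*^2$ at $t=\alpha_*$. Letting $q\to\infty$ proves the theorem. ■

## 6 Concluding Remarks

For general transportation costs, similar fixed costs and polynomially many depots, the combinatorial inequalities reduce the worst-case gap from logarithmic to doubly logarithmic. Theorem 8 shows that a better choice of depots, clients and arcs cannot deliver this improvement as long as the right-hand side comes from the fractional covering number. A wide spread of the fixed costs removes the improvement even under exact separation.

The rounding procedure of Section 3 uses minimum covers and is not a polynomial-time algorithm. Unless P = NP, no polynomial-time algorithm has the same guarantee, since unweighted set covering is NP-hard to approximate within $(1-\zeta)\ln n$ for every fixed $\zeta>0$ (Dinur and Steurer (2014)).

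Our results are asymptotic worst-case statements, and they do not predict the gap closed on a given test set. We have not determined $G(m,n,\rho)$ for $m<(\ln n)^4$, and our upper bounds do not apply when capacities are binding.
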